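\documentclass[reqno,11pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\inv}{inv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title[Existence of $\nu$-metrics over $H^\infty$]{A necessary and sufficient
condition for extending the $\nu$-metric to stabilizable plants over $H^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
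Vinnicombe's $\nu$-metric equals a chordal distance when an index condition
holds, and equals $1$ otherwise. For plants over $H^\infty$, the chordal
distance can be measured on any closed subset $X$ of the maximal ideal space.
We show that a metric of this form exists, continuous in the coprime factors
and satisfying the robust stability inequality, if and only if $X$ meets the
closure of every path in the disk that tends to the circle. The criterion is
the same for all numbers of inputs and outputs, and when it holds the metric is
explicit. The Shilov boundary fails the criterion, so Sasane's extension of the
$\nu$-metric to $H^\infty$ needs a correction, which no change of the index
condition can supply. We also determine the Sarason algebras over which the
chordal distance on the circle can be retained. Some are strictly larger than
the algebra $QA$ treated by Ball and Sasane.
\end{abstract}

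\maketitle

\section{Introduction}

Let $R$ be an integral domain of stable transfer functions, with field of
fractions $\mF(R)$. A controller $C\in\mF(R)^{m\times p}$ {\em stabilizes} a
plant $P\in\mF(R)^{p\times m}$ if
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
$$
exists and has entries in $R$. The {\em stability margin} $\mu_{P,C}$ is then
$\|H(P,C)\|_\infty^{-1}$, and otherwise it is $0$. Since a model $P_0$ is never
exact, robust control asks for a computable metric $d$ on stabilizable plants
with
\begin{equation}\label{robust}
\mu_{P,C}\geq \mu_{P_0,C}-d(P_0,P).
\end{equation}
For rational plants, Vinnicombe \cite{Vin} found such a metric, of the form
\begin{equation}\label{shape}
d(P_1,P_2)=\begin{cases}
\text{largest chordal distance of $P_1,P_2$}&\text{if an index condition holds},\\
1&\text{otherwise}.\end{cases}
\end{equation}
His chordal distance is taken on the unit circle $\mT$, and his index is a
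winding number.

Ball and Sasane \cite{BS1} gave axioms on an algebra $S\supset R$ and an index
on $S$ that are sufficient for this construction. In \cite{BS2} they verified
the axioms for the algebra $QA$ of analytic quasicontinuous functions. They
suggested that $QA$ might be the most general subalgebra of $H^\infty$ that
fits, and left open whether Vinnicombe's proposal for $H^\infty$, which uses
the Fredholm index of a Toeplitz operator, gives a metric.

Sasane \cite{Sas1} then verified the axioms for $R=H^\infty$, with $S$ the
bounded continuous functions on an annulus $\rho<|z|<1$; see also \cite{FS}.
The main theorem of \cite{Sas1} asserts that \eqref{shape}, with the chordal
distance on $\mT$ and winding numbers on circles near $\mT$, is a metric
satisfying \eqref{robust}. This is not correct as stated. The argument of
\cite{BS1} needs coprime factors normalized in $S$, whereas those used in
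\cite{Sas1} are normalized only on $\mT$, and the triangle inequality can fail
(Section~\ref{sec_example}). The difficulty disappears if the chordal distance
is also measured inside the disk $\mD$. For scalar plants, the metric in
\cite{Sas2} uses its upper limit as $|z|\to1$, and the pointwise gap metric of
Qiu and Davison \cite{QD} uses the whole region of instability. The larger the
set used, the more conservative is \eqref{robust}.

In this article we find exactly which sets can be used. Let $X$ be a nonempty
closed subset of the maximal ideal space $\fM$ of $H^\infty$. Consider metrics
of the form \eqref{shape}, with the chordal distance measured on $X$ and with
any index condition at all, that are continuous in the coprime factors and
satisfy \eqref{robust}. Our main result, Theorem~\ref{thm_main}, says that for
every $p,m\geq1$,
\begin{quote}
{\em such a metric exists on the stabilizable $p\times m$ plants over
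$H^\infty$ if and only if $X$ meets the closure of every path in $\mD$ that
tends to $\mT$, and this happens if and only if $C(X)$ carries an index
satisfying the axioms of \cite{BS1}.}
\end{quote}
We call these sets {\em barriers}. For each barrier the metric is explicit,
induces the graph topology, and satisfies the arcsine form of \eqref{robust}.
The barrier $\fM\setminus\mD$ gives a corrected version of the theorem in
\cite{Sas1}. Smaller barriers exist, and can give strictly smaller distances.
Every barrier contains a minimal one, but there is no smallest.

The Shilov boundary, which corresponds to measuring on $\mT$, is not a barrier.
So with the chordal distance on $\mT$ every index condition fails, including
Vinnicombe's Toeplitz condition, even for scalar plants. On subalgebras of
$H^\infty$ this distance can survive. For a Douglas algebra
$B\supset H^\infty+C(\mT)$, Theorem~\ref{thm_sarason} shows that it does so
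over $H^\infty\cap\overline B$ exactly when no inner function invertible in $B$
has modulus bounded away from $1$ along a radius. Throughout, coefficients are
complex, and we make no claim about metrics that are not of the form
\eqref{shape}.

Once an index is available, the verification of the metric properties follows
the method of \cite{Vin,BS1,Sas2}. The new work is the geometric criterion and
its necessity. This builds on Nestoridis' discovery \cite{Nes} that an inner
function $\theta$ can be joined to $z\theta$ by a norm continuous path of inner
functions. It also uses the idea, from Nicolau and Su\'arez \cite{NS}, of
moving the zeros of a Blaschke product continuously at the cost of an
invertible factor.

The article has the following parts.
\begin{enumerate}
\item Section~\ref{sec_setup} fixes the setup and lists the results that we quote.
\item Section~\ref{sec_barrier} constructs the metric when $X$ is a barrier.
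\item Section~\ref{sec_converse} proves the converse and the main theorem.
\item Section~\ref{sec_sarason} treats the algebras $H^\infty\cap\overline B$,
and compares our metrics with the classical one.
\item Section~\ref{sec_example} computes two examples.
\end{enumerate}

\section{Recap of the setup}\label{sec_setup}

\subsection{The notation $\fM$, $\Gamma$:}
We regard $\mD$ as an open subset of $\fM$, and elements of $H^\infty$,
including $z$, as continuous functions on $\fM$. The Shilov boundary $\Gamma$
is the maximal ideal space of $L^\infty(\mT)$. From now on $X$ is a nonempty
closed subset of $\fM$.

\subsection{The index axioms:}
Write $\inv S$ for the invertible elements of an algebra $S$. Following
\cite{BS1}, an {\em index} on $C(X)$ is a map $\iota$ from $\inv C(X)$ to an
Abelian group such that:
\begin{itemize}
\item[(A3)] $\iota(ab)=\iota(a)+\iota(b)$, $\iota(\overline a)=-\iota(a)$, and
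$\iota$ is locally constant;
\item[(A4)] a function $f\in H^\infty$ without zeros on $X$ belongs to
$\inv H^\infty$ if and only if $\iota(f|_X)=0$.
\end{itemize}
We often use that $F_1/F_0\in\exp C(X)$ if $F_t$ is a continuous path in
$\inv C(X)$.

\subsection{Angles:}
For a subspace $U\subset\mC^n$, let $\Pi_U$ be the orthogonal projection onto
$U$, and let $\angle(w,U)\in[0,\pi/2]$ be the angle between a vector $w\ne0$
and $U$. For subspaces of equal dimension,
$$
\angle(U,W):=\max_{0\neq w\in W}\angle(w,U)=\arcsin\|\Pi_U-\Pi_W\|
$$
is a metric, and $|\angle(w,U)-\angle(w,W)|\leq\angle(U,W)$. If $E\neq0,I$ is
an idempotent matrix with range $U$, then
\begin{equation}\label{idem}
\|E\|^{-1}=\min_{0\ne w\in\ker E}\sin\angle(w,U).
\end{equation}

\subsection{The notation $\mS(p,m)$, $G$, $\kappa_X$:}
Let $\mS(p,m)$ be the set of stabilizable plants in
$\mF(H^\infty)^{p\times m}$. By \cite{Ino,Smi}, these are the plants with a
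right coprime factorization $P=ND^{-1}$. This means that
$G=\left[\begin{smallmatrix}N\\ D\end{smallmatrix}\right]$ has entries in
$H^\infty$ and a left inverse over $H^\infty$. We call $G$ a {\em symbol} of
$P$. It is unique up to a right factor invertible over $H^\infty$, and we do not
normalize it.

For $x\in\fM$, let $P[x]\subset\mC^{p+m}$ be the range of $G(x)$. Set
$$
\kappa(P_1,P_2;x)=\sin\angle(P_1[x],P_2[x]),\qquad
\kappa_X(P_1,P_2)=\max_{x\in X}\kappa(P_1,P_2;x).
$$
With $G^*(x):=G(x)^*$, we have $\kappa_X(P_1,P_2)<1$ exactly when
$\det(G_1^*G_2)$ has no zeros on $X$. For scalar plants, $\kappa$ is the chordal
distance $|P_1-P_2|/\sqrt{(1+|P_1|^2)(1+|P_2|^2)}$. The number $\kappa_\Gamma$
is the quantity $\|\widetilde G_2G_1\|_\infty$ of \cite{Vin,BS2,Sas1}.

\begin{definition}\label{def_nu}
A metric $d$ on a subset of $\mS(p,m)$ is a {\em $\nu$-metric based on $X$} if,
for plants in this subset:
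\begin{itemize}
\item[(M1)] $d(P_1,P_2)$ is always either $\kappa_X(P_1,P_2)$ or $1$;
\item[(M2)] $d(P_k,P)\to0$ whenever there are symbols with $\|G_k-G\|_\infty\to0$;
\item[(M3)] \eqref{robust} holds for all $C\in\mF(H^\infty)^{m\times p}$.
\end{itemize}
\end{definition}

Without (M2), the discrete metric would qualify. The formula of \cite{Sas1} and
Vinnicombe's Toeplitz formula both satisfy (M1) and (M2) with $X=\Gamma$.

\begin{definition}
An {\em escape path} is a continuous map $\gamma:[0,1)\to\mD$ with
$|\gamma(t)|\to1$ as $t\to1$. The set $X$ is a {\em barrier} if it meets the
closure in $\fM$ of every escape path.
\end{definition}

For example, $\fM\setminus\mD$ is a barrier. So is the set of points of
$\fM\setminus\mD$ in the closure of $\bigcup_n r_n\mT$, for any sequence
$r_n\nearrow1$. But $\Gamma$ is not a barrier: $\exp(-\frac{1+z}{1-z})$ has
modulus $1$ on $\Gamma$, and modulus at most $1/e$ on $[0,1)$.

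\subsection{Quoted results:}
Let $\varrho(z,w)=\operatorname{artanh}\left|\frac{z-w}{1-\overline wz}\right|$
be the hyperbolic distance.
\begin{itemize}
\item[(F1)] $\mD$ is dense in $\fM$ (the corona theorem \cite[Ch.~VIII]{Gar}).
Each $g\in C(\fM)$ is uniformly $\varrho$-continuous on $\mD$ and has radial
limits almost everywhere. (By the Stone--Weierstrass theorem, it suffices to
know this for $g\in H^\infty$.)
\item[(F2)] For real $g\in C(\fM)$ and $\epsilon>0$, there is a relatively
closed set $\Sigma\subset\mD$ such that length on $\Sigma$ is a Carleson
measure, and $g$ has oscillation less than $\epsilon$ on each component of
$\mD\setminus\Sigma$. This is Bishop's form \cite{Bis} of the Carleson contour
construction.
\item[(F3)] Suppose that $\sum(1-|c_k|)\delta_{c_k}$ has Carleson norm at most
$L$, and let $\eta>0$. If $\varrho(c_j,c_k)\geq\eta$ for $j\ne k$, then $(c_k)$
is interpolating for $H^\infty$, with a constant depending only on $L,\eta$
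\cite[Theorem~VII.1.1]{Gar}. The Blaschke product $u$ with zeros $c_k$
satisfies $|u(z)|\geq\delta(L,\eta)>0$ whenever $\inf_k\varrho(z,c_k)\geq\eta$.
(This follows from \cite[Lemma~VI.3.3]{Gar} and the bound
$-\log y\leq C_\eta(1-y)$ for $\tanh^2\eta\leq y\leq1$.)
\item[(F4)] If a closed subset of the plane separates two points, then so does
one of its components \cite[Ch.~V]{New}.
\end{itemize}
We also use K\"onig's lemma: an infinite, connected, locally finite graph
contains an infinite simple path.

\section{The $\nu$-metric when $X$ is a barrier}\label{sec_barrier}

\begin{notation}
Let $\calN_X$ be the set of $F\in\inv C(X)$ that have a continuous zero-free
extension to an open set $V\supset X$, with a continuous logarithm on
$V\cap\mD$. Thus the extension has winding number $0$ along every closed curve
in $V\cap\mD$.
\end{notation}

Two extensions of $F$ have quotient close to $1$ near $X$, so any extension may
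be used after shrinking $V$. The set $\calN_X$ is a subgroup of $\inv C(X)$,
closed under conjugation. It contains $\exp C(X)$, by Tietze's theorem. It
contains the restrictions of elements of $\inv H^\infty$, as $\mD$ is simply
connected.

\begin{proposition}\label{prop_index}
If $X$ is a barrier, then the quotient map
$\iota_X:\inv C(X)\to\inv C(X)/\calN_X$ is an index.
\end{proposition}

\begin{proof}
Since $\calN_X$ contains a neighbourhood of $1$ and all positive functions,
(A3) holds. For (A4), it remains to show that $f\in H^\infty$ is invertible if
$f|_X\in\calN_X$.

Choose an open set $V\supset X$ and $\delta>0$ such that $|f|\geq\delta$ on $V$
and $f$ has a continuous logarithm on $V\cap\mD$. Choose an open set $V'$ with
$X\subset V'\subset\overline{V'}\subset V$. Cover the relatively closed set
$K=\mD\setminus V$ by a family of open disks, locally finite in $\mD$, whose
closures lie in $\mD\setminus\overline{V'}$. Let $W$ be a component of their
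union.

If $W$ were made of infinitely many disks, K\"onig's lemma would give a sequence
of distinct disks, each meeting the next. These would contain an escape path,
whose closure misses $V'$ and hence $X$. So $W$ is a finite union of disks.
Therefore $\overline W$ is compact in $\mD$, $\partial W\subset V$, and
$K\cap W$ is compact.

Take a cycle in $W\setminus K$ that winds once about each point of $K\cap W$,
and does not wind about any point outside $W$. Since $f$ has a logarithm on
$W\setminus K$, the argument principle shows that $f$ has no zeros in $W$. By
the minimum modulus principle, $|f|\geq\delta$ on $W$. As $W$ was arbitrary,
$|f|\geq\delta$ throughout $\mD$.
\end{proof}

\begin{lemma}\label{lem_norm}
If $X$ is a barrier, then $\|A\|_\infty=\max_{x\in X}\|A(x)\|$ for every matrix
$A$ over $H^\infty$. In particular, $\Gamma\subset X$.
\end{lemma}

\begin{proof}
If $h\in H^\infty$ and $|h(a)|>\max_X|h|$ for some $a\in\mD$, then $1-h/h(a)$
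has a logarithm on $X$ and vanishes at $a$. This contradicts
Proposition~\ref{prop_index}. Now take $h=\langle Au,v\rangle$ with constant
unit vectors $u,v$.
\end{proof}

For $P_1,P_2\in\mS(p,m)$, we define
\begin{equation}\label{dX}
d_X(P_1,P_2):=\begin{cases}
\kappa_X(P_1,P_2)&\text{if }\det(G_1^*G_2)|_X\in\calN_X,\\
1&\text{otherwise}.\end{cases}
\end{equation}
A change of symbols multiplies the determinant by $\overline{q_1}q_2$ with
$q_1,q_2\in\inv H^\infty$, so $d_X$ is well defined.

\begin{theorem}\label{thm_suff}
Let $X$ be a barrier. Then $d_X$ is a $\nu$-metric on $\mS(p,m)$ based on $X$,
and
\begin{equation}\label{arcsin}
\arcsin\mu_{P,C}\geq\arcsin\mu_{P_0,C}-\arcsin d_X(P_0,P)
\end{equation}
for all $P_0,P\in\mS(p,m)$ and all $C$. Moreover, $d_X(P_k,P)\to0$ if and only
if there are symbols with $\|G_k-G\|_\infty\to0$.
\end{theorem}

\begin{proof}
Put $\Theta=\arcsin d_X$. Let $\Pi_j=G_j(G_j^*G_j)^{-1}G_j^*$, so that
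$\Pi_j(x)$ is the orthogonal projection onto $P_j[x]$. Since $\sin$ is
increasing and subadditive on $[0,\pi/2]$, the triangle inequality for $\Theta$
implies that for $d_X$, and \eqref{arcsin} implies (M3).

{\em Metric properties.} Symmetry and $d_X(P,P)=0$ are clear. Suppose that
$d_X(P_1,P_2)=0$, and let $Y_1G_1=I$ over $H^\infty$. Then $(I-G_1Y_1)G_2$
vanishes on $X$, hence identically by Lemma~\ref{lem_norm}. So $P_1=P_2$.

For the triangle inequality, we may assume that
$\Theta(P_1,P_2)+\Theta(P_2,P_3)<\pi/2$. Set
$$
F_t=\det\big(G_1^*(\Pi_2+t(I-\Pi_2))G_3\big)\qquad(0\leq t\leq1).
$$
Let $x\in X$ and $0\neq w\in P_3[x]$. The vector $\Pi_2(x)w+t(I-\Pi_2(x))w$ is
nonzero, and makes an angle at most $\Theta(P_2,P_3)$ with $P_2[x]$. So it is
not orthogonal to $P_1[x]$, and $F_t(x)\ne0$. Now
$$
F_0=\frac{\det(G_1^*G_2)\det(G_2^*G_3)}{\det(G_2^*G_2)}\in\calN_X,
$$
and hence $F_1=\det(G_1^*G_3)\in\calN_X$. Thus
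$d_X(P_1,P_3)=\kappa_X(P_1,P_3)$, and the triangle inequality for angles
applies.

{\em Robustness.} We may assume that
$\Theta(P_0,P)<\beta:=\arcsin\mu_{P_0,C}$. Write $E=H(P_0,C)=G_0K$, where
$$
K=(D_0-CN_0)^{-1}\begin{bmatrix}-C&I\end{bmatrix}.
$$
Then $KG_0=I$, and $K$ has entries in $H^\infty$ because $G_0$ is left
invertible. For $x\in X$, the matrix $E_t(x)=(1-t)\Pi_0(x)+tE(x)$ is an
idempotent with range $P_0[x]$ and norm at most $1/\sin\beta$. By \eqref{idem},
its kernel meets $P[x]$ only in $0$. So $\det(G_0^*E_tG)$ is a path in
$\inv C(X)$ from $\det(G_0^*G)\in\calN_X$ to $\det(G_0^*G_0)\det(KG)$. By
Proposition~\ref{prop_index}, $\det(KG)\in\inv H^\infty$. Consequently
\begin{equation}\label{closedloop}
H(P,C)=G(KG)^{-1}K
\end{equation}
has entries in $H^\infty$. At $x\in X$ it has range $P[x]$ and the same kernel
as $E(x)$. Nonzero vectors in that kernel make an angle at least
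$\beta-\Theta(P_0,P)$ with $P[x]$. Now \eqref{idem} and Lemma~\ref{lem_norm}
give \eqref{arcsin}.

{\em Convergence.} If $G_k\to G$, then $\kappa_X(P_k,P)\to0$, and
$\det(G^*G_k)$ tends uniformly to a positive function. This proves (M2).

Conversely, let $d_X(P_k,P_0)\to0$, let $C$ stabilize $P_0$, and keep $E,K$ as
above. By \eqref{arcsin}, the matrices $H_k=H(P_k,C)$ are stable and uniformly
bounded for large $k$. By \eqref{closedloop}, $EH_k=E$, and so
$H_k-E=(I-E)(I-\Pi_0)H_k$. Lemma~\ref{lem_norm} gives
$$
\|H_k-E\|_\infty\leq\|I-E\|_\infty\|H_k\|_\infty\,\kappa_X(P_k,P_0)\to0.
$$
Hence the symbols $G_k(KG_k)^{-1}=H_kG_0$ tend to $G_0$.
\end{proof}

For $X=\fM\setminus\mD$, the condition in \eqref{dX} is the condition of
\cite{Sas1} for $\rho$ near $1$, and
$\kappa_X(P_1,P_2)=\limsup_{|z|\to1}\kappa(P_1,P_2;z)$. For $p=m=1$, this is the
metric of \cite{Sas2}.

\section{The case when $X$ is not a barrier}\label{sec_converse}

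The plan is to place the zeros of a Blaschke product along a path that avoids
$X$, and to slide each zero to the next. One zero is lost, and nothing vanishes
on $X$ on the way. An arbitrary escape path may be too long for this, so we
first replace it.

\begin{lemma}\label{lem_chain}
If $X$ is not a barrier, then there are an open set $V\supset X$, a number
$\eta>0$, and points $a_0,a_1,\dots\in\mD$ such that:
\begin{enumerate}
\item $\sum(1-|a_k|)\delta_{a_k}$ is a Carleson measure;
\item $\varrho(a_j,a_k)\geq\eta$ for $j\neq k$, and $\varrho(a_k,a_{k+1})<2\eta$;
\item the geodesic segments $[a_k,a_{k+1}]$ are at $\varrho$-distance at least
$\eta$ from $V\cap\mD$.
\end{enumerate}
These segments form an escape path that converges to a point of $\mT$, and
whose closure misses $X$.
\end{lemma}

\begin{proof}
Let $\gamma$ be an escape path whose closure misses $X$. Choose a continuous
$g:\fM\to[0,1]$ with $g=0$ on $\gamma$ and $g=1$ on $X$. We first find a
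connected, relatively closed, noncompact set $K\subset\mD$ such that
$g\leq3/4$ on $K$, and length on $K$ is a Carleson measure.

By (F1), $g$ has a limit along some radius. If the limit is less than $3/4$,
take for $K$ a tail of that radius. Otherwise $g>2/3$ on a tail $\gamma'$ of
it. Take $\Sigma$ from (F2) with $\epsilon=1/3$, and put
$$
F=\{z\in\Sigma: 1/3\leq g(z)\leq2/3\}.
$$
This set misses $\gamma$ and $\gamma'$. Any path in $\mD$ from $\gamma$ to
$\gamma'$ has a subpath on which the range of $g$ is $[1/3,2/3]$, and that
subpath must meet $\Sigma$. So $F$ separates $\gamma$ from $\gamma'$ in $\mD$.
By (F4), so does a component $K$ of $F$. This component is not compact, since
both $\gamma$ and $\gamma'$ enter every annulus $r<|z|<1$.

Choose $\eta>0$ so that $\varrho(z,w)\leq2\eta$ implies $|g(z)-g(w)|\leq1/8$,
and let $V=\{g>7/8\}$. Let $Z\subset K$ be maximal subject to its points being
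at mutual distance at least $\eta$. The open hyperbolic disks of radius $\eta/2$
about the points $a\in Z$ are disjoint. As $K$ is connected and leaves each of
them, the part of $K$ in the disk about $a$ has length at least
$c_\eta(1-|a|)$. Hence $\sum_{a\in Z}(1-|a|)\delta_a$ is a Carleson measure.

Join two points of $Z$ when their distance is less than $2\eta$. This graph is
infinite and locally finite. It is connected, because the open disks of radius
$\eta$ about $Z$ cover the connected set $K$. K\"onig's lemma gives $(a_k)$
satisfying (1) and (2). A point within $\eta$ of a segment is within $2\eta$ of
$K$, so $g\leq7/8$ there. This proves (3). Finally, the segments have Euclidean
lengths $O(1-|a_k|)$, which are summable.
\end{proof}

\begin{lemma}\label{lem_slide}
With $(a_k)$ as in Lemma~\ref{lem_chain}, let $\theta_0$ and $\theta_1$ be the
Blaschke products with zeros $(a_k)_{k\geq0}$ and $(a_k)_{k\geq1}$. There are
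$q\in\inv H^\infty$ and a continuous path in $H^\infty$ from $\theta_0$ to
$q\theta_1$, consisting of functions without zeros on $X$.
\end{lemma}

\begin{proof}
Each $a_k$ has boundedly many other $a_j$ within distance $5\eta$. So the
indices split into finitely many classes, in each of which the points are at
mutual distance at least $5\eta$. Fix a class $J$. Let $c_k(t)$,
$0\leq t\leq1$, run along $[a_k,a_{k+1}]$ at constant speed, and let $u_t$ be a
Blaschke product with zeros $(c_k(t))_{k\in J}$.

These sequences are $\eta$-separated, and have uniformly bounded Carleson
norms. By (F3), they have a common interpolation constant $A$, and
$|u_t|\geq\delta$ on $V\cap\mD$ with $\delta>0$ independent of $t$. By (F1),
$|u_t|\geq\delta$ on $X$.

Let $s,t$ be so close that $\epsilon:=2A\eta|t-s|<\min\{\delta,1/3\}$. By the
Schwarz lemma, $|u_s(c_k(t))|$ and $|u_t(c_k(s))|$ are at most $2\eta|t-s|$ for
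$k\in J$. Interpolating these values, we obtain $f_1,f_2,h_1,h_2\in H^\infty$
with $\|f_j\|_\infty\leq\epsilon$ and
$$
u_s-f_1=u_th_1,\qquad u_t-f_2=u_sh_2.
$$
Then $\|h_1\|_\infty\leq1+\epsilon$ and $u_s(1-h_1h_2)=f_1+h_1f_2$. Therefore
$\|1-h_1h_2\|_\infty\leq\epsilon(2+\epsilon)<1$, and $h_1\in\inv H^\infty$. The
functions $u_s-\tau f_1$, $0\leq\tau\leq1$, have no zeros on $X$, and they join
$u_s$ to $h_1u_t$.

Finitely many such steps, each multiplied by the invertible factors already
collected, join $u_0$ to an invertible multiple of $u_1$. Multiply the resulting
paths over all classes $J$, and adjust by a unimodular constant.
\end{proof}

The next lemma converts a deformation of this kind into an obstruction. We
identify a scalar plant with the $p\times m$ plant that has it as top left entry
and zeros elsewhere. This changes neither $\kappa_X$ nor the stability margin
with the controller $0$, and it preserves convergence of symbols.

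\begin{lemma}\label{lem_obstruction}
Let $(N_t,D_t)$, $0\leq t\leq1$, be a continuous path of coprime pairs in
$H^\infty$, with $D_0=1$, $D_t\not\equiv0$, and $N_t$ without zeros on $X$. Put
$P_t=N_t/D_t$, and suppose that
$$
P_1=\frac{z-c}{z-a}\,P_0,\quad\text{where }a\in\mD,\quad P_0(a)\neq0,\quad
0<|c-a|<\min_X|z-a|.
$$
Then no set containing all the plants $\lambda P_t$ ($\lambda>0$,
$0\leq t\leq1$) carries a $\nu$-metric based on $X$.
\end{lemma}

\begin{proof}
Suppose that $d$ is such a metric. By (M2) and the triangle inequality,
$d(\lambda P_0,\lambda P_t)$ is continuous in $(\lambda,t)$. So is
$\kappa_X(\lambda P_0,\lambda P_t)$, and both vanish for $t=0$. By (M1), they
agree along any path of parameters that starts at $t=0$ and on which
$\kappa_X<1$. The last condition says that
$$
\lambda^2\overline{N_0}N_t+D_t\quad\text{has no zeros on }X.
$$
By compactness, this holds for all $t$ when $\lambda$ is large.

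It also holds for all $\lambda>0$ when $t=1$. Indeed,
$(z-a)N_1=(z-c)N_0D_1$ shows that $D_1$ has no zeros on $X$. On $X$ we have
$$
\lambda^2\overline{N_0}N_1+D_1=D_1\Big(1+\lambda^2|N_0|^2\,\frac{z-c}{z-a}\Big),
\qquad\operatorname{Re}\frac{z-c}{z-a}>0.
$$
Moving first $t$ and then $\lambda$, we conclude that for all $\lambda>0$,
$$
d(\lambda P_0,\lambda P_1)=\kappa_X(\lambda P_0,\lambda P_1)
\leq\lambda\max_X|P_0-P_1|.
$$
As $\lambda\to0$ this tends to $0$, while
$\mu_{\lambda P_0,0}=(1+\lambda^2\|N_0\|_\infty^2)^{-1/2}$ tends to $1$. By
(M3), the controller $0$ stabilizes $\lambda P_1$ for small $\lambda$, which
means that $P_1\in H^\infty$. But $P_1$ has a pole at $a$.
\end{proof}

We can now assemble the main result.

\begin{theorem}\label{thm_main}
Let $p,m\geq1$, and let $X$ be a nonempty closed subset of $\fM$. The following
are equivalent:
\begin{enumerate}
\item $\mS(p,m)$ carries a $\nu$-metric based on $X$.
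\item $C(X)$ carries an index satisfying {\em (A3)} and {\em (A4)}.
\item Every $f\in H^\infty$ with a continuous logarithm on $X$ is invertible in
$H^\infty$.
\item $X$ is a barrier.
\end{enumerate}
In this case $d_X$, given by \eqref{dX}, is such a metric. It satisfies
\eqref{arcsin} and induces the graph topology.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop_index} and Theorem~\ref{thm_suff}, (4) implies (1),
(2) and the last assertions. An index vanishes on $\exp C(X)$, so (2) implies
(3). It remains to show that (1) and (3) fail if $X$ is not a barrier.

Take $\theta_0,\theta_1,q$ from Lemma~\ref{lem_slide}, and let
$f=\theta_0/(q\theta_1)$. This is the Blaschke factor with zero $a_0$ times an
element of $\inv H^\infty$, so it is not invertible. By Lemma~\ref{lem_slide},
$f|_X\in\exp C(X)$. Thus (3) fails.

Since $a_0\in\mD\setminus X$, the function $z-a_0$ has no zeros on $X$. Choose
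$c$ with $0<|c-a_0|<\min_X|z-a_0|$ and $\varrho(c,a_0)<\eta/2$, and set
$$
N=\frac{z-c}{z-a_0}\,\theta_0.
$$
Up to an invertible factor, $N$ is the Blaschke product of the interpolating
sequence $c,a_1,a_2,\dots$. On this sequence $|f|$ is bounded away from $0$, so
there is $\ell\in H^\infty$ with $e^\ell=f$ on it. Then $N$ divides $f-e^\ell$
in $H^\infty$. Consider the path of pairs
$$
(q\theta_1,1)\longrightarrow(\theta_0,1)\longrightarrow(N,1)
\longrightarrow(N,e^\ell)\longrightarrow(N,f).
$$
The first stage reverses the path of Lemma~\ref{lem_slide}. The second moves the
zero $a_0$ linearly to $c$. The third has denominators $e^{t\ell}$, and the
fourth has denominators $e^\ell+t(f-e^\ell)$.

No numerator vanishes on $X$. Every denominator is invertible modulo its
numerator, so all pairs are coprime and no denominator is identically zero.
Finally,
$$
\frac Nf=\frac{z-c}{z-a_0}\,q\theta_1,\qquad(q\theta_1)(a_0)\neq0.
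$$
By Lemma~\ref{lem_obstruction}, (1) fails.
\end{proof}

\begin{remark}
Nothing is gained by allowing other $C^*$-algebras. Let $S$ be a commutative
$C^*$-algebra containing $H^\infty$ as a unital subalgebra, with an index
satisfying (A3) and (A4). Let $X$ be the image in $\fM$ of its maximal ideal
space. The chordal distance computed in $S$ is $\kappa_X$. A logarithm on $X$
pulls back to a logarithm in $S$, so (3) holds and $X$ is a barrier.
\end{remark}

\subsection{Dependence of the metric on $X$}

Smaller barriers give better bounds in \eqref{robust}, and we can say exactly
how small the chordal distance of a given pair can be made.

\begin{corollary}\label{cor_best}
If $X\subset X'$ are barriers, then $d_X\leq d_{X'}$. Every barrier contains a
minimal barrier. For $P_1,P_2\in\mS(p,m)$,
\begin{equation}\label{minimax}
\min_{X\text{ a barrier}}\kappa_X(P_1,P_2)
=\sup_{\gamma}\,\liminf_{t\to1}\kappa(P_1,P_2;\gamma(t)),
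\end{equation}
where $\gamma$ runs over all escape paths. Every $\nu$-metric on $\mS(p,m)$,
whatever set it is based on, is at least this large at $(P_1,P_2)$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{dX}. By compactness, the intersection of a
chain of barriers is a barrier, so Zorn's lemma gives the second.

Let $r$ be the right side of \eqref{minimax}. A barrier $X$ meets the closure of
every tail of an escape path, so $\kappa_X(P_1,P_2)\geq r$. On the other hand,
every escape path has a cluster point in $\fM$ at which $\kappa$ equals its
lower limit along the path. So $\{x\in\fM:\kappa(P_1,P_2;x)\leq r\}$ is a
barrier. The last claim follows from Theorem~\ref{thm_main} and (M1).
\end{proof}

\section{The $\nu$-metric when $R=H^\infty\cap\overline B$}\label{sec_sarason}

Let $B$ be a closed algebra with $H^\infty+C(\mT)\subset B\subset L^\infty(\mT)$.
By the Chang--Marshall theorem \cite[Ch.~IX]{Gar}, its maximal ideal space is
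$$
\fM(B)=\{x\in\fM:|\varphi(x)|=1\text{ for all inner }\varphi\in\inv B\}.
$$
The associated {\em Sarason algebra} is $QA_B=H^\infty\cap\overline B$, where
the bar denotes complex conjugation. It contains the disk algebra and every
inner function invertible in $B$. For $B=H^\infty+C(\mT)$ it is $QA$, and for
$B=L^\infty(\mT)$ it is $H^\infty$. Let $\mS_B(p,m)$ be the set of plants in
$\mS(p,m)$ having a symbol with entries in $QA_B$.

\begin{lemma}\label{lem_same}
For each $x\in\fM(B)$ there is $y\in\Gamma$ such that $f(x)=f(y)$ for all
$f\in QA_B$. Hence $\kappa_{\fM(B)}=\kappa_\Gamma$ on $\mS_B(p,m)$.
\end{lemma}

\begin{proof}
The restriction of $x$ to the $C^*$-algebra $B\cap\overline B$ is a character,
and so it extends to a character $y$ of $L^\infty(\mT)$. The second claim
follows because $\Gamma\subset\fM(B)$.
\end{proof}

\begin{theorem}\label{thm_sarason}
Let $p,m\geq1$. The following are equivalent:
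\begin{enumerate}
\item $\mS_B(p,m)$ carries a $\nu$-metric based on $\Gamma$.
\item $\fM(B)$ is a barrier.
\item $\sup_{0\leq r<1}|\varphi(r\zeta)|=1$ for every inner $\varphi\in\inv B$
and every $\zeta\in\mT$.
\end{enumerate}
In this case the restriction of $d_{\fM(B)}$ is such a metric.
\end{theorem}

\begin{proof}
(2)$\Rightarrow$(1). Combine Theorem~\ref{thm_suff} and Lemma~\ref{lem_same}.

(3)$\Rightarrow$(2). Suppose that $\fM(B)$ is not a barrier. By
Lemma~\ref{lem_chain}, there is an escape path $\sigma$ that converges to a
point of $\mT$ and whose closure misses $\fM(B)$. After a rotation, the point is
$1$. Since $\fM(B)\cap\mD=\emptyset$, we may prolong $\sigma$ to start at $0$.
By compactness, some finite product $\varphi$ of inner functions invertible in
$B$ satisfies $|\varphi|\leq r<1$ on $\sigma$.

We use Lindel\"of's reflection argument. The function
$\Phi(z)=\varphi(z)\overline{\varphi(\overline z)}$ is bounded by $r$ on
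$\sigma$ and on its mirror image in the real axis. Together with the point $1$,
these two paths form a closed curve. Let $\xi\in(0,1)$ lie off this curve. The
argument of $\sigma-\xi$ changes by an odd multiple of $\pi$, so the curve has
odd winding number about $\xi$. Thus $\xi$ lies in a bounded component of the
complement of the curve, and this component is contained in $\mD$. The maximum
principle for bounded functions, with the single exceptional boundary point $1$,
gives $|\varphi(\xi)|^2=|\Phi(\xi)|\leq r$. So $|\varphi|\leq\sqrt r$ on
$[0,1)$, and (3) fails.

(1)$\Rightarrow$(3). Suppose, after a rotation, that $|\varphi|\leq r<1$ on
$[0,1)$ for an inner $\varphi\in\inv B$. With $s=\frac{1+z}{1-z}$, define
\begin{equation}\label{psi}
\psi_t=\prod_{k\geq0}\frac{2^{k+t}-s}{2^{k+t}+s}\qquad(0\leq t\leq1).
\end{equation}
These are interpolating Blaschke products with zeros in $[0,1)$, and
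$\psi_0=-z\psi_1$. At $s=i\omega$, the argument of $\psi_t$ is
$-2\sum_k\arctan(2^{-k-t}\omega)$. Its derivative in $t$ has modulus at most
$$
2\log2\,\sum_k\min\{2^{-k-t}|\omega|,\,2^{k+t}/|\omega|\}\leq8\log2.
$$
So $t\mapsto\psi_t$ is norm continuous.

The set $V=\{|\varphi|>(1+r)/2\}$ is a neighbourhood of $\fM(B)$. By the Schwarz
lemma, $V\cap\mD$ is at positive hyperbolic distance from $[0,1)$. By (F3) and
(F1), $\psi_t$ has no zeros on $\fM(B)$. Hence $\psi_t\in\inv B$, and
$\psi_t\in QA_B$.

Now consider the path of pairs in $QA_B$
$$
(\psi_1,1)\longrightarrow(-z\psi_1,1)\longrightarrow(z\psi_1,1)
\longrightarrow\big((z-\tfrac14)\psi_1,1\big)
\longrightarrow\big((z-\tfrac14)\psi_1,z\big).
$$
The first stage uses the $\psi_t$, the second multiplies by $e^{i\pi t}$, and
the last two are linear. No numerator vanishes on $\Gamma$. In the last stage,
the denominator $1-t+tz$ can vanish only on $(-\infty,0]$, while the numerator
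is analytic and zero-free near $[-1,0]$. So all pairs are coprime.
Lemma~\ref{lem_obstruction}, with $X=\Gamma$, $a=0$ and $c=1/4$, shows that (1)
fails.
\end{proof}

\subsection{$d_X$ extends the classical $\nu$-metric}

\begin{proposition}
Let $X\subset\fM\setminus\mD$ be a barrier, and let $P_1,P_2$ have symbols with
entries in $QA$. Then $d_X(P_1,P_2)=\kappa_\Gamma(P_1,P_2)$ if
$F=\det(G_1^*G_2)$ is bounded away from $0$ on some annulus $\rho<|z|<1$ and has
winding number $0$ there. Otherwise $d_X(P_1,P_2)=1$.
\end{proposition}

\begin{proof}
We have $\Gamma\subset X\subset\fM\setminus\mD=\fM(H^\infty+C(\mT))$. By
Lemma~\ref{lem_same}, $\kappa_X=\kappa_\Gamma$ for these plants, and $F$ has the
same range on $X$ as on $\fM\setminus\mD$. So $F$ has no zeros on $X$ exactly
when it is bounded away from $0$ on some annulus. If its winding number there is
$n$, then $z^{-n}F\in\calN_X$. By Proposition~\ref{prop_index},
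$z^n\in\calN_X$ only for $n=0$.
\end{proof}

For symbols over the disk algebra, this is Vinnicombe's formula. For $QA$, it is
the metric of \cite{BS2}, by the comparison in \cite[\S3.3]{Sas1}, which does
not use the triangle inequality.

\section{Two computational examples}\label{sec_example}

For a nonconstant inner function $\theta$, consider the plants
$$
P_a=\frac1{2\theta-a},\qquad G_a=\begin{bmatrix}1\\2\theta-a\end{bmatrix}
\qquad(a=-1,0,1).
$$
With $w=2\theta(x)$, we have $G_a^*G_b=1+(\overline w-a)(w-b)$ and
$$
\kappa(P_a,P_b;x)=\frac{|a-b|}{\sqrt{(1+|w-a|^2)(1+|w-b|^2)}}.
$$
Taking $|w|=2$ gives $\kappa_\Gamma(P_0,P_{\pm1})=1/\sqrt{10}$ and
$\kappa_\Gamma(P_{-1},P_1)=1/\sqrt5$. At $w=0$, we have $G_{-1}^*G_1=0$ and
$\kappa(P_{-1},P_1;x)=1$.

\subsection{A delay}

Let $\theta=e^{-s}$, where $s=\frac{1+z}{1-z}$, and let $d_\nu^\infty$ be the
function defined in \cite{Sas1}. Normalizing the symbols multiplies them by
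elements of $\inv H^\infty$, which does not affect its index condition. On all
of $\mD$,
$$
\operatorname{Re}G_0^*G_{\pm1}=1+|w|^2\mp\operatorname{Re}w\geq\tfrac34,
$$
so that condition holds for $(P_0,P_{\pm1})$. It fails for $(P_{-1},P_1)$,
because $w\to0$ along $[0,1)$. Thus
$$
d_\nu^\infty(P_{-1},P_1)=1>\frac2{\sqrt{10}}
=d_\nu^\infty(P_{-1},P_0)+d_\nu^\infty(P_0,P_1),
$$
and $d_\nu^\infty$ is not a metric. By Corollary~\ref{cor_best}, every
$\nu$-metric on $\mS(1,1)$ puts $P_{-1}$ and $P_1$ at distance $1$.

\subsection{A Blaschke product with gaps}

Split the product $\psi_0$ of \eqref{psi} as $\theta'\theta''$. Here $\theta'$
takes the factors with $j^2\leq k<(j+1)^2$ for even $j$, and $\theta''$ takes
those for odd $j$. At $s=2^{j^2+j}$, the product that omits the $j$th block has
modulus $1-O(2^{-j})$. Both products are continuous and unimodular on
$\mT\setminus\{1\}$. So each has supremum modulus $1$ on every tail of every
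radius.

Let $B'$ be the closed algebra generated by $H^\infty$ and $\overline{\theta'}$.
It contains $H^\infty+C(\mT)$, and $X':=\fM(B')=\{|\theta'|=1\}$ meets the
closure of every radius. So condition (3) of Theorem~\ref{thm_sarason} holds,
and $X'$ is a barrier. Likewise $X''=\{|\theta''|=1\}$ is a barrier.

Take $\theta=\theta'$. On $X'$ we have
$\operatorname{Re}G_{-1}^*G_1=|w|^2=4$, while the zeros of $\theta'$ have
cluster points in $\fM\setminus\mD$. Hence
$$
d_{X'}(P_{-1},P_1)=\frac1{\sqrt5},\qquad\text{whereas}\qquad
d_{\fM\setminus\mD}(P_{-1},P_1)=d_\nu^\infty(P_{-1},P_1)=1.
$$
By Lemma~\ref{lem_same}, $\theta'\notin QA$. So $QA_{B'}$ is strictly larger
than $QA$, and it still carries a $\nu$-metric with the chordal distance
measured on the circle.

Finally, $|\psi_0|\leq1/3$ on $[0,1)$, so $X'\cap X''=\{|\psi_0|=1\}$ contains
no barrier. Hence there is no smallest barrier. For the same reason, there is no
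largest algebra $B$ satisfying the conditions of Theorem~\ref{thm_sarason}.

\end{document}
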